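\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{The Exact Price of an Overestimated Sparsity in Sparse Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
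Hard thresholding methods take a sparsity level $s$ as input, and $s$ may be far above the true sparsity $k$. Yuan, Wang and Wang found in simulations that Sparse Wirtinger Flow (SWF) tolerates this better than sparse truncated amplitude flow (SPARTA), and they blamed the truncation. We ask how many Gaussian measurements are needed for every start near the signal to converge when $s\gg k$. The thresholds are sharp, and they rank the two methods the other way round. In dimension $n$, SWF needs $\frac12s\log s\log(n/s)$ measurements. SPARTA with truncation parameter $\gamma$ needs
\[
s+\frac{2s\log(n/s)}{\log\min\{2+2/\gamma,\ \sqrt{s/k}\}}.
\]
The default truncation therefore halves the cost of the untruncated method, and a stronger truncation can reduce it to $\mathcal O(s)$. We prove the matching converse for fixed $\gamma$ and in a range of polynomial scalings that includes $s=\sqrt n$. The argument also gives a sharp threshold for global convergence of ordinary iterative hard thresholding.\\
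\textbf{keywords}: sparse phase retrieval, hard thresholding, overestimated sparsity, sharp threshold
\end{abstract}

\section{Introduction}
\subsection{Phase retrieval with an overestimated sparsity}
We wish to recover a $k$-sparse vector $\x\in\R^n$, up to sign, from
\begin{equation}
y_i=(\ba_i^T\x)^2,\qquad i=1,\dots,m,
\end{equation}
where the $\ba_i\sim\mathcal N(\mathbf 0,\mathbf I)$ are independent. Many solvers alternate a gradient step with the operator $\mathcal T_s$, which keeps the $s$ entries of largest modulus. Since $k$ is rarely known, $s$ is chosen generously. The spare $s-k$ coordinates can then be filled from almost $n$ candidates, and this freedom can be used to fit a wrong answer.

\subsection{Prior art}
SWF \cite{YWW} applies hard thresholding to the quartic intensity loss. SPARTA \cite{SPARTA} uses the amplitude loss and discards measurements whose estimated sign is doubtful. Tests 2 and 3 of \cite{YWW} run both with $s=\sqrt n$ and with $s$ up to $10k$, and SWF succeeds more often. The authors suggest that truncation loses useful information when $m$ is small relative to $s$. They support this with a three-dimensional example in which SPARTA stalls. Overestimated sparsity is also tested numerically in \cite{SPR}.

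Amplitude-based methods converge locally when $m\ge Cs\log(n/s)$, with an unspecified constant $C$ \cite{Sol,HTP}. Recent work extends this theory to approximately sparse signals \cite{CM}. These analyses use near-isometry on $s$-sparse vectors, which is lost when $m\ll s\log(n/s)$. For the intensity loss without sparsity, Liu, Wang and Wu \cite{LWW} showed that local convexity fails when $m=o(n\log n)$.

For iterative hard thresholding (IHT) with linear measurements \cite{BD}, a large ratio $s/k$ is known to compensate for a restricted condition number of order $\sqrt{s/k}$ \cite{JTK,SL}. This is optimal over worst-case objectives \cite{LB}. Cartis and Thompson \cite{CT} obtained sufficient conditions for Gaussian matrices with $s=k$ by studying fixed points. We know of no earlier sharp threshold for any of these iterations with $s\gg k$.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
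\hline
Method & Threshold for $m$ & Starting points\\
\hline
SWF & $\frac12s\log s\log(n/s)$ & near $\x$\\
Amplitude flow, no truncation & $2s\log_2(n/s)$ & near $\x$\\
SPARTA, $\gamma=1$ & $s\log_2(n/s)$ & near $\x$\\
SPARTA, $\gamma=\sqrt{k/s}$ & $s+4s\log(n/s)/\log(s/k)$ & near $\x$\\
IHT, signs known & $s+4s\log(n/s)/\log(s/k)$ & arbitrary\\
\hline
\end{tabular}
\caption{Thresholds obtained here. The radii and ranges of validity are in Theorems \ref{sparta}--\ref{swf}.}
\end{table}

\subsection{Contribution of this paper}
We prove geometric convergence above the thresholds in Table 1 and construct spurious fixed points below them. For SPARTA there are two obstructions. The spare coordinates can fit one wrong sign, or they can imitate a missing part of the signal. Truncation controls the first obstruction and the ratio $s/k$ controls the second. With enough truncation, the local threshold is the same as the threshold with known signs.

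Several ingredients come from elsewhere. The positive result for IHT combines the mechanism of \cite{JTK,SL} with a union bound on small singular values, as in \cite{BCT}. Lemma \ref{spread} is related to the strong restricted isometry property of \cite{VX}. Lemma \ref{fit} uses the greedy encoder of \cite{VST} and the second moment of the negatively spiked Wishart model \cite{PWBM}. Passing from optimality under swaps to a fixed point is due to Beck and Eldar \cite{BE}. Perturbing the signal along one exceptional measurement vector is the mechanism of \cite{LWW}.

Section 2 states the results, Section 3 evaluates them at $s=\sqrt n$, and Section 4 concludes. The proofs are in the Appendix.

The matrix $\A$ has rows $\ba_i^T$ and columns $\A_j$, and $\A_S$ consists of the columns in $S$. The support of $\x$ is $S^*$, and $\e_j$ is a coordinate vector. Norms are Euclidean or spectral, and $\log$ is the natural logarithm. Limits are as $n\to\infty$, and w.h.p.\ means with probability tending to one. The positive constants $c,C$ may depend on parameters that are declared fixed.

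\section{Sharp thresholds}
\subsection{The algorithms}
Fix a small $\beta>0$. Throughout, $\x$ is deterministic, $\|\x\|=1$, and
\begin{equation}\label{regime}
n^\beta\le s\le n^{1-\beta},\qquad k=o(s),\qquad D:=2s\log(n/s).
\end{equation}
We call $\x$ \emph{flat} if it has exactly $k$ nonzero entries, each of modulus at least $\beta/\sqrt k$. This is the signal class of \cite[Lemma 1]{YWW}.

Each method has the form $\z^{t+1}=\mathcal T_s(\z^t-\mu\,\bd(\z^t))$. With $\phi^2=\frac1m\sum_iy_i$, the directions are
\begin{align*}
\text{SWF:}\quad&\bd(\z)=\phi^{-2}\nabla f(\z),\qquad f(\z)=\frac1{2m}\sum_i\big((\ba_i^T\z)^2-y_i\big)^2,\\
\text{SPARTA:}\quad&\bd(\z)=\frac1m\sum_i\big(\ba_i^T\z-\sqrt{y_i}\,\mathrm{sign}(\ba_i^T\z)\big)\,\ba_i\,\mathbf 1_{\{|\ba_i^T\z|\ge\sqrt{y_i}/(1+\gamma)\}},\\
\text{IHT:}\quad&\bd(\z)=\frac1m\A^T(\A\z-\A\x).
\end{align*}
The parameter $\gamma\in(0,\infty]$ may depend on $n$, and $\gamma=\infty$ means no truncation. A \emph{trap} is a fixed point of the iteration other than $\pm\x$.

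\subsection{What the spare coordinates can fit}
Let $\kappa=\kappa(n)\in[2,\sqrt s]$, fix $\alpha>0$, and suppose that
\begin{equation}\label{size}
m-s\sim\alpha D/\log\kappa.
\end{equation}
When $\alpha>1$, the measurements of a sparse vector cannot concentrate too strongly on a few rows.

\begin{lemma}\label{spread}
Let $\alpha>1$. There is a constant $\eta>0$ such that w.h.p., for all $(s+k)$-sparse $\h$ and all sets $F$ of at most $\eta m$ rows,
\[
\|(\A\h)_{F^c}\|^2\ge\kappa^{\eta-1}\max\{\|\A\h\|^2,\ cm\|\h\|^2\}.
\]
\end{lemma}

When $\alpha<1$, the spare coordinates can fit a prescribed vector with relative squared error below $1/\kappa$, and the fit survives thresholding. We prove this in two cases:
\[
\text{(I)}\ \ \kappa\text{ is constant};\qquad\qquad
\text{(II)}\ \ \kappa\ge n^\beta\text{ and }s\le n^{2/3-\beta}.
\]

\begin{lemma}\label{fit}
Let $\alpha<1$ and assume {\rm(I)} or {\rm(II)}. Fix $I\subset S^*$. Let $\bb\in\R^m$ be a function of $\A_{S^*}$ whose component $\tilde\bb$ orthogonal to the range of $\A_I$ satisfies $\|\tilde\bb\|\ge\|\bb\|/2>0$ w.h.p. There is a constant $\delta>0$ such that w.h.p.\ some set $J$ disjoint from $S^*$, with $|I|+|J|=s$, has the following property. The minimizer $\g$ of $\|\A\g-\bb\|$ among vectors supported on $I\cup J$, and its residual $\br=\A\g-\bb$, satisfy
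\begin{equation}\label{fiteq}
\|\br\|^2\le\kappa^{-1-\delta}\|\bb\|^2,\qquad
\|\g\|\le\frac{C\|\bb\|}{\sqrt m},\qquad
\min_{j\in J}|g_j|>0.99\max_{j\notin S^*}\frac{|\A_j^T\br|}m.
\end{equation}
In case {\rm(II)}, also $\min_{j\in J}|g_j|\ge c\|\bb\|/m$.
\end{lemma}

\subsection{Convergence and traps}
\begin{theorem}[SPARTA]\label{sparta}
Put $\kappa_\gamma=2+2/\gamma$, $\kappa=\min\{\kappa_\gamma,\sqrt{s/k}\}$ and $R=1/(\kappa_\gamma\sqrt{\log\kappa})$. Assume \eqref{size}.

{\rm(a)} Let $\alpha>1$ and $\mu=\mu_0/\log\kappa$, where $\mu_0>0$ is any sufficiently small constant. There are constants $c,\nu>0$ such that w.h.p.\ every $s$-sparse $\z^0$ with $\|\z^0-\x\|\le cR$ gives
\begin{equation}\label{rate}
\|\z^t-\x\|\le(1-\nu/\kappa)^t\,\|\z^0-\x\|\qquad\text{for all }t\ge0.
\end{equation}

{\rm(b)} Let $\alpha<1$ and $k\ge2$, and assume {\rm(I)} or {\rm(II)}. For some $k$-sparse $\x$ there is w.h.p.\ a point at distance $o(R)$ from $\x$ that is a trap for every $\mu\le0.99$. If $\kappa=\kappa_\gamma$, this holds for each flat $\x$.
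\end{theorem}

The radius in (a) is optimal up to a factor $\mathcal O(\sqrt{\log\kappa})$. Indeed, at $\lambda\x$ with $0<\lambda<1/(1+\gamma)$ every measurement is discarded, so the radius cannot exceed $2/\kappa_\gamma$. Stronger truncation thus saves measurements but requires a better start.

\begin{theorem}[IHT]\label{iht}
Put $\kappa=\sqrt{s/k}$ and assume \eqref{size}, that is, $m-s\sim4\alpha s\log(n/s)/\log(s/k)$.

{\rm(a)} If $\alpha>1$ and $\mu$ is as in Theorem \ref{sparta}{\rm(a)}, then w.h.p.\ \eqref{rate} holds simultaneously for all $k$-sparse $\x$ and all $s$-sparse $\z^0$.

{\rm(b)} If $\alpha<1$, {\rm(II)} holds, and $\x$ has $k$ equal nonzero entries, then w.h.p.\ some vector with support disjoint from $S^*$ is a trap for every $\mu\le0.99$.
\end{theorem}

The intensity loss gives the greatest weight to the brightest measurement, and this costs a further logarithm.

\begin{theorem}[SWF]\label{swf}
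Let $m\sim\frac\alpha2\,s\log s\log(n/s)$ with $\alpha>0$ fixed, and put $\rho=\sqrt{2\log s/D}$.

{\rm(a)} Let $\alpha>1$, fix any $K>0$, and let $\mu>0$ be a sufficiently small constant. There is a constant $\nu>0$ such that w.h.p.\ every $s$-sparse $\z^0$ with $\|\z^0-\x\|\le K\rho$ gives $\|\z^t-\x\|\le(1-\nu)^t\|\z^0-\x\|$ for all $t\ge0$.

{\rm(b)} Let $\alpha<1$ and let $\x$ be flat. Then w.h.p.\ $f$ has a local minimizer $\z$ on the set of $s$-sparse vectors with
\[
\|\z-\x\|=\Big(\frac{3+\sqrt{1-\alpha}}2+o(1)\Big)\rho,
\]
and $\z$ is a trap for every $\mu\le0.24$.
\end{theorem}

The step sizes of \cite{YWW} never exceed $0.1$, so (b) covers their whole schedule.

\section{Comparison at the sparsity level $\sqrt n$}
In Test 2 of \cite{YWW} the unknown sparsity is replaced by $s=\sqrt n$. Let $k=n^a$ with $0<a<1/2$. The thresholds become
\[
\text{SWF: }\tfrac18\sqrt n\log^2n,\qquad
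\text{SPARTA with }\gamma=1\text{: }\tfrac12\sqrt n\log_2n.
\]
With $\gamma=n^{-b}$ and $0<b\le(1-2a)/4$, the threshold for SPARTA is $(1+1/b)\sqrt n$. It stays at $(1+\frac4{1-2a})\sqrt n$ for all smaller $\gamma$. Both directions of the theorems apply in each of these cases.

These statements are asymptotic and concern the worst start in a ball. They do not contradict the simulations of \cite{YWW}, which follow particular initializations at $n=1000$, and we report no new simulations. They show that, close to the signal, truncation makes SPARTA more tolerant of an overestimate. The SPARTA traps that we construct are very near $\x$, so they obstruct exact recovery only.

\section{Conclusion}
The cost of an overestimated sparsity depends on the loss. When $s/k$ grows polynomially, it is of order $s\log^2n$ for SWF, $s\log n$ for amplitude flow with fixed truncation, and $s$ with strong truncation. We have determined the leading constants. For unbounded $\kappa$ our converse is proved only in case (II). It remains open for slowly growing $\kappa$ and for $s\ge n^{2/3}$.

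\section{Appendix}
\subsection{Preliminaries}
Let $\G$ be a standard Gaussian $M\times p$ matrix and let $u>0$. We use the following known facts.
\begin{itemize}
\item[(F1)] For a fixed matrix $\mathbf Q$, each of the bounds
\[
\|\mathbf Q\G\|\le\|\mathbf Q\|_{\rm Frob}+\|\mathbf Q\|(\sqrt p+u),\qquad
\sigma_{\min}(\G)\ge\sqrt M-\sqrt p-u
\]
fails with probability at most $e^{-u^2/2}$. These are the Chevet--Gordon inequalities combined with Gaussian concentration \cite{V,HMT}.
\item[(F2)] If $M\ge p\ge2$, then $\mathbb P(\sigma_{\min}(\G)\le u)\le\big(e\sqrt M\,u/(M-p+1)\big)^{M-p+1}$ \cite[Proposition A.3]{HMT}.
\item[(F3)] A fixed unit vector in $\R^m$ has squared distance at most $u$ from a uniformly random $p$-dimensional subspace with probability at most $(em/p)^{p/2}u^{(m-p)/2}$. This is a weaker form of \cite[Lemma 2.2]{DG}.
\item[(F4)] If $\bu$ has a rotation invariant law in a $p$-dimensional subspace and $\mathbf q$ is fixed, then $|\mathbf q^T\bu|\le u\|\mathbf q\|\|\bu\|/\sqrt p$ except with probability $2e^{-cu^2}$ \cite{V}.
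\item[(F5)] For every vector $\bu$ and every $k$-sparse $\x$, we have $\|\mathcal T_s(\bu)-\x\|^2\le(1+2\sqrt{k/s})\|\bu-\x\|^2$ \cite[Theorem 1]{SL}.
\end{itemize}

Write $\bv=\A\x$, $\h=\z-\x$ and $\w=\A\h$. Let $\z^+$ be the iterate following an $s$-sparse $\z$, and let $\Omega$ be the union of the supports of $\z$, $\z^+$ and $\x$. Then $|\Omega|\le3s$, and (F5) applied in $\R^\Omega$ gives
\begin{equation}\label{step}
\|\z^+-\x\|^2\le(1+2\sqrt{k/s})\big(\|\h\|^2-2\mu\,\h^T\bd(\z)+\mu^2\|\bd(\z)_\Omega\|^2\big).
\end{equation}
By \eqref{regime}, $D\asymp s\log n$ and $\log\binom n{s+k}\sim D/2$. Under \eqref{size} we also have $m-s\ge cm$.

\subsection{Proof of Lemma \ref{spread}}
Put $p=s+k$, $N=\lfloor\eta m\rfloor$ and $\tau=\kappa^{\eta-1}$. It is enough to consider $|F|=N$ and supports $S$ of size $p$.

Suppose $\w$ lies in the range of $\A_S$ and $\|\w_{F^c}\|^2<\tau\|\w\|^2$. Then the unit vector $\w_F/\|\w_F\|$ is within $\sqrt\tau$ of that range. The unit sphere of $\R^F$ has an $\eta\sqrt\tau$-net with at most $(3/(\eta\sqrt\tau))^N$ points. By (F3) and a union bound over $S$, $F$ and the net, the logarithm of the probability that such a $\w$ exists is at most
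\[
(1+o(1))\frac D2+\log\binom mN+N\log\frac3{\eta\sqrt\tau}+\frac p2\log\frac{em}p+\frac{m-p}2\log\big((1+\eta)^2\tau\big).
\]
The fourth term is $\mathcal O(s\log\log n)=o(D)$. After division by $(m-s)\log\kappa\sim\alpha D$, the expression is at most
\[
\frac1{2\alpha}-\frac12+C\eta\log\frac1\eta+o(1).
\]
This is negative for small $\eta$, which proves the first bound.

For the second, apply (F2) to the submatrix with rows $F^c$ and columns $S$, taking $u^2=c\tau m$. For small $c$ the failure probability is at most $\tau^{(m-N-p)/2}$. The same union bound over $S$ and $F$ completes the proof.\qed

\subsection{Proof of Lemma \ref{fit}}
Condition on $\A_{S^*}$ and put $p=s-|I|\sim s$.

\medskip\noindent\textbf{Case (I).}
Here $m\sim\alpha D/\log\kappa$. Form $p$ disjoint blocks of $B=\lfloor(n-k)/p\rfloor$ columns outside $S^*$. Start with the residual $\bb$. From each block in turn, choose the column with the largest absolute inner product with the current residual, and subtract the projection of the residual onto that column.

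Each block is independent of the current residual. So, with probability $1-o(1)$, the chosen column has squared component $(2+o(1))\log B$ along the residual and squared norm $(1+o(1))m$. Such a step multiplies the squared residual by $1-(2+o(1))\log B/m$. No step increases the residual, and by Markov's inequality w.h.p.\ only $o(s)$ steps are exceptional. The final squared residual is therefore at most
\[
e^{-(1-o(1))D/m}\|\bb\|^2=\kappa^{-1/\alpha+o(1)}\|\bb\|^2.
\]

Now let $J$ minimize the least squares residual among all admissible sets. The first bound in \eqref{fiteq} follows. Since $D=\mathcal O(m)$, (F2) and a union bound give $\sigma_{\min}(\A_S)\ge c\sqrt m$ for all $|S|=s$. As $\|\A\g\|\le\|\bb\|$, this gives the second bound.

For the third, take $i\in J$ and $j\notin S^*\cup J$, and compare $\g$ with $\g-g_i\e_i\pm g_i\e_j$. We have $\A_i^T\br=0$, and (F1) gives $\|\A_{\{i,j\}}\|^2\le(1+o(1))m$ for all pairs. Minimality of $J$ implies
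\[
0\le-2|g_i|\,|\A_j^T\br|+(2+o(1))mg_i^2.
\]
Almost surely $g_i\ne0$, so the third bound follows.

\medskip\noindent\textbf{Case (II): a planted model.}
Now $m\asymp m-s\asymp s$. Scale so that $\|\tilde\bb\|=1$, and let $V$ be the range of $\A_I$. Each column $\A_j$ with $j\notin S^*$ has three independent Gaussian parts: its projection onto $V$, the scalar $\xi_j=\A_j^T\tilde\bb$, and its projection $\G_j$ onto $(V+\R\tilde\bb)^\perp\cong\R^M$. Here $M=m-|I|-1$.

Condition also on the $\xi_j$. W.h.p.\ $\max_j|\xi_j|\le C\sqrt{\log n}$ and at least $n/10$ of them lie in $[1,2]$. From those indices form $p$ blocks of size $B=\lfloor n/(10s)\rfloor$. Choose $\delta>0$ with $\alpha(1+2\delta)<1-\delta$, and put $\tau=\kappa^{-1-2\delta}$.

Let $\mathbb P$ be the remaining law of $\A$, and define a second law $\mathbb Q$ as follows. Form $J$ by choosing one index uniformly from each block. Independently, draw a uniform point of $[1,2]^p$ and normalize it to a unit vector $\bom$. Give the $M$ independent rows of $\G_J$ the covariance
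\[
\bS=\mathbf I-(1-\tau)\bom\bom^T,
\]
and leave everything else unchanged. Note that $1/(2\sqrt p)\le\omega_l\le2/\sqrt p$ for all $l$.

\medskip\noindent\textbf{Bound for the second moment.}
Take two independent copies $(J,\bom)$ and $(J',\bom')$. Let $\ell\sim\mathrm{Bin}(p,1/B)$ count the blocks in which $J$ and $J'$ agree, and let $q$ be the sum of $\omega_l\omega_l'$ over those blocks. The Gaussian integral for spiked covariances \cite{PWBM} is
\[
1+\chi^2(\mathbb Q\|\mathbb P)=\mathbb E\,Z,\qquad Z=\big(1-(1-\tau)^2q^2\big)^{-M/2}.
\]

Suppose first that $\ell\le(1-\delta)p$. Then $q\le\min\{4\ell/p,\ 1-\delta/4\}$, so $Z\le e^{C\ell^2/s}$. The values $\ell\le s^{1/2-\beta}$ contribute at most $1+o(1)$. Assumption (II) gives $B\ge cs^{1/2+2\beta}$. Hence each larger value of $\ell$ contributes at most
\[
\Big(\frac{ep}{\ell B}\Big)^\ell e^{C\ell}\le(Cs^{-\beta})^\ell,
\]
and these terms sum to $o(1)$.

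The event $\ell>(1-\delta)p$ has probability at most $2^pB^{-(1-\delta)p}$ and is independent of the weights. Put $X=1-\bom^T\bom'$. Since $0\le q\le\bom^T\bom'$, we have $Z\le\max\{\tau,X\}^{-M/2}$. The cube $[1,2]^p$ has volume one and lies in the ball of radius $2\sqrt p$, whose volume is at most $C^p$. So $\bom$ has density at most $C^p$ relative to the uniform law on the sphere, and the probability that $X\le u$ is at most $C^pu^{(p-1)/2}$. Summing over $u=2^j\tau$ and using $M-p+1=m-s$ gives
\[
\mathbb E\max\{\tau,X\}^{-M/2}\le C^s\tau^{-(m-s)/2}.
\]
Thus this event contributes at most
\[
\exp\Big(\frac D2\big(\alpha(1+2\delta)-(1-\delta)+o(1)\big)\Big)=o(1).
\]
It follows that $\chi^2(\mathbb Q\|\mathbb P)\to0$, and so the total variation distance tends to zero. It remains to check that the planted set $J$ has the required properties w.h.p.\ under $\mathbb Q$.

\medskip\noindent\textbf{Bound for the coefficients.}
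Put $\bxi=(\xi_j)_{j\in J}$ and $\W=(\G_J^T\G_J)^{-1}$. The vector $\g_J$ minimizes $(\bxi^T\g_J-1)^2+\|\G_J\g_J\|^2$, so
\begin{equation}\label{ls}
\g_J=\frac{\W\bxi}{1+\bxi^T\W\bxi},\qquad\|\br\|^2=\frac1{1+\bxi^T\W\bxi}.
\end{equation}
Write $\W=\bS^{-1/2}\W_0\bS^{-1/2}$. The matrix $\W_0$ is a standard inverse Wishart matrix, and by (F1) all its eigenvalues are of order $1/s$.

Put $\bu=\bS^{-1/2}\bxi$. Since $\bom^T\bxi\asymp\sqrt s$, we have $\|\bu\|^2\asymp s/\tau$. Decompose $\W_0\bu=\lambda\bu+\bu'$ with $\bu'\perp\bu$. Then $\lambda\asymp1/s$ and $\|\bu'\|\le C\lambda\sqrt{s/\tau}$, and the law of $\bu'$ is rotation invariant in $\bu^\perp$. We obtain
\[
\bxi^T\W\bxi=\lambda\|\bu\|^2\asymp1/\tau,\qquad
\W\bxi=\lambda\bS^{-1}\bxi+\bS^{-1/2}\bu'.
\]
Every entry of $\bS^{-1}\bxi=\bxi+(\tau^{-1}-1)(\bom^T\bxi)\bom$ is of order $1/\tau$. The rows of $\bS^{-1/2}$ have norm at most $1+2/\sqrt{\tau p}$. By (F4), every entry of $\bS^{-1/2}\bu'$ therefore has modulus at most
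\[
C\lambda\sqrt{\log s}\,\big(\tau^{-1/2}+\tau^{-1}s^{-1/2}\big)=o(\lambda/\tau).
\]
So \eqref{ls} gives $\|\br\|^2\asymp\tau$ and $g_j\asymp1/s$ for all $j\in J$.

Under $\mathbb Q$, the vectors $\G_j$ with $j\notin J$ are independent of $\br$. Hence
\[
\max_{j\notin S^*}|\A_j^T\br|\le C\sqrt{\tau\log n}=o(1).
\]
Finally, the projection of $\A_J$ onto $V$ has norm at most $C\sqrt s$, and $\sigma_{\min}(\A_I)\ge c\sqrt m$ if $I\neq\emptyset$. Thus $\g_I=\A_I^+(\bb-\A_J\g_J)$ has norm at most $C/\sqrt m$. All the claims follow.\qed

\subsection{Proof of Theorems \ref{sparta} and \ref{iht}}
\noindent\textbf{Convergence.}
By (F1), w.h.p.\ $\|\A_\Omega\|^2\le Lm$ for all $|\Omega|\le3s$, where $L=C\log\kappa$. Take $\eta$ from Lemma \ref{spread}.

The SPARTA direction can be written as $\bd(\z)=\frac1m\sum_i\theta_iw_i\ba_i$. A discarded row has $\theta_i=0$, and a retained row with the correct sign has $\theta_i=1$. A retained row with the wrong sign has
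\[
\theta_i=\frac{|\ba_i^T\z|-|v_i|}{|\ba_i^T\z|+|v_i|}\in\Big[-\frac1{\kappa_\gamma-1},\,1\Big].
\]
In particular, $\theta_i=1$ outside $F=\{i:|w_i|\ge2|v_i|/\kappa_\gamma\}$.

W.h.p.\ at most $\eta m/2$ rows have $|v_i|\le\eta/2$. The other rows of $F$ have $|w_i|\ge\eta/\kappa_\gamma$, so there are at most $Lm\kappa_\gamma^2\|\h\|^2/\eta^2$ of them. Thus $|F|\le\eta m$ whenever $\|\h\|\le cR$.

Let $P_+$ and $P_-$ be the sums of $|\theta_i|w_i^2$ over the positive and the negative $\theta_i$. Then $P_+\ge\|\w_{F^c}\|^2$. Lemma \ref{spread} and the concavity of $u\mapsto u^{1-\eta}$ give
\[
P_-\le\frac{\|\w_F\|^2}{\kappa-1}\le\frac{\kappa^{1-\eta}-1}{\kappa-1}\|\w_{F^c}\|^2\le(1-\eta)P_+.
\]
Since $|\theta_i|\le1$, it follows that
\[
\h^T\bd(\z)\ge\frac{\eta P_+}m,\qquad
\|\bd(\z)_\Omega\|^2\le\frac Lm\sum_i\theta_i^2w_i^2\le\frac{2LP_+}m.
\]
Choose $\mu_0$ so small that $\mu\le\eta/(2L)$. Lemma \ref{spread} also gives $P_+\ge cm\kappa^{\eta-1}\|\h\|^2$. As $\log\kappa\le C\kappa^{\eta/2}$, \eqref{step} becomes
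\[
\|\z^+-\x\|^2\le(1+2\sqrt{k/s})\,(1-c\kappa^{\eta/2-1})\,\|\h\|^2.
\]
Now $\kappa^{\eta/2-1}\ge(s/k)^{\eta/4}\sqrt{k/s}$ and $s/k\to\infty$. So the product of the two factors is at most $1-c/\kappa$ for large $n$, and induction proves Theorem \ref{sparta}(a).

For IHT all $\theta_i$ equal one and we take $F=\emptyset$. No bound on $\|\h\|$ and no event involving $\x$ is needed. This proves Theorem \ref{iht}(a).

\medskip\noindent\textbf{The direction of the residual.}
Let $\alpha<1$. In Lemma \ref{fit}, choose the lexicographically first set $J$ with the stated properties. Let $V$ be the range of $\A_I$. Since $\br\perp V$ and $\br^T\bb=-\|\br\|^2$,
\[
\br=-\frac{\|\br\|^2}{\|\tilde\bb\|^2}\tilde\bb+\br^\perp,\qquad\br^\perp\perp V+\R\bb.
\]
Apply to the columns outside $S^*$ a rotation that fixes $V+\R\bb$ pointwise. This preserves their law and the choice of $J$, and it rotates $\br$. So, given $\A_{S^*}$, the law of $\br^\perp$ is rotation invariant. By (F4) and \eqref{fiteq}, for any family of at most $m$ vectors $\mathbf q$ determined by $\A_{S^*}$, w.h.p.
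\begin{equation}\label{iso}
|\mathbf q^T\br|\le4\kappa^{-1-\delta}|\mathbf q^T\tilde\bb|+C\sqrt{\frac{\log m}{m\kappa}}\,\|\mathbf q\|\|\bb\|.
\end{equation}

\medskip\noindent\textbf{A trap with one wrong sign.}
Suppose $\kappa=\kappa_\gamma$ and $\x$ is flat. Label the rows so that $|v_1|$ is the smallest of the $|v_i|$. W.h.p.\ $|v_1|\le(\log m)/m$. Take $I=S^*$ and $\bb=-2v_1\e_1$. By (F1), every row of $\A_{S^*}$ has norm $o(\sqrt m)$, while $\sigma_{\min}(\A_{S^*})\sim\sqrt m$. Hence $\|\bb-\tilde\bb\|=o(\|\bb\|)$ and Lemma \ref{fit} applies.

Put $\z=\x+\g$, so that $\A\z=\bv+\bb+\br$. The identity $\br^T\bb=-\|\br\|^2$ gives
\[
\ba_1^T\z=-v_1\Big(1-\frac{2\|\br\|^2}{\|\bb\|^2}\Big),\qquad
1-\frac{2\|\br\|^2}{\|\bb\|^2}>1-\frac2{\kappa_\gamma}=\frac1{1+\gamma}.
\]
Thus row 1 is retained with the wrong sign. For $i\ne1$, apply \eqref{iso} with $\mathbf q=\e_i$. Since $|\tilde b_i|=o(|v_1|)$ and $\kappa\le\sqrt s$, we get $|r_i|=o(|v_1|/\kappa)$ uniformly in $i$. So all other rows are retained with the correct sign.

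Consequently $\bd(\z)=\A^T\br/m$, which vanishes on $S^*\cup J$. Also
\[
\|\z-\x\|=\|\g\|\le Cm^{-3/2}\log m=o(R).
\]
By flatness, the entries of $\z$ on $S^*$ are larger in modulus than those on $J$. The last bound in \eqref{fiteq} now shows that $\z$ is a trap for every $\mu\le0.99$.

\medskip\noindent\textbf{A trap that misses part of the support.}
Suppose $\kappa=\sqrt{s/k}$, so that (II) holds. Take $S^*=\{1,\dots,k\}$, with $I=\emptyset$ for IHT and $I=\{1\}$ for SPARTA. Let $\x'$ be a unit vector with equal entries on $S^*\setminus I$ and zeros elsewhere, and put $\bb=\A\x'$. Then $\|\bb\|\sim\|\tilde\bb\|\sim\sqrt m$, and Lemma \ref{fit} gives $\min_{j\in J}|g_j|\ge c/\sqrt s$.

For $j\in S^*\setminus I$, the vector $\A_j-x_j'\bb$ is independent of $\tilde\bb$. So w.h.p., for all such $j$,
\[
|\A_j^T\tilde\bb|\le Cm/\sqrt k+C\sqrt{m\log m}\le Cm/\sqrt k.
\]
By \eqref{iso},
\[
\frac{|\A_j^T\br|}m\le\frac{C\kappa^{-1-\delta}}{\sqrt k}+C\sqrt{\frac{\log m}{m\kappa}}=o(s^{-1/2}).
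\]
Together with \eqref{fiteq}, this yields $\min_{j\in J}|g_j|>0.99\|\A^T\br\|_\infty/m$. For IHT with $\x=\x'$ we have $\bd(\g)=\A^T\br/m$. So $\g$ is a trap, which proves Theorem \ref{iht}(b).

For SPARTA put $\epsilon=m^{-3}/\kappa_\gamma$, $\x=\e_1+\epsilon\x'$ and $\z=\e_1+\epsilon\g$. The iteration commutes with scaling, so $\x$ can be normalized afterwards. Here $\w=\epsilon\br$, and w.h.p.\ $\|\br\|\le2\sqrt m$ and $\min_i|v_i|\ge m^{-2}$. Hence $|w_i|<2|v_i|/\kappa_\gamma$ for every $i$, and $\bd(\z)=\epsilon\A^T\br/m$. So $\z$ is a trap at distance $\mathcal O(\epsilon)=o(R)$. This completes Theorem \ref{sparta}(b).\qed

\subsection{Proof of Theorem \ref{swf}}
Put $\Lambda=2\log s$, so that $\rho^2=\Lambda/D\asymp1/s$ and $\Lambda D/m\to8/\alpha$. W.h.p.\ $\max_iv_i^2\sim\Lambda$, $\phi^2\to1$ and $\sum_iv_i^4\le4m$.

\medskip\noindent\textbf{Uniform bounds.}
W.h.p.\ the following hold for all $\h$ and all sets $F$ with $|F|\le\log^4m$:
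\begin{align}
\|\w_F\|^2&\le(1+o(1))D\|\h\|^2&&\text{if }\|\h\|_0\le s+k,\label{u1}\\
\textstyle\sum_i(1+v_i^2)w_i^2&\le Cm\|\h\|^2&&\text{if }\|\h\|_0\le3s,\label{u2}\\
\textstyle\sum_{i\notin F}v_i^2w_i^2&\ge(1-o(1))m\|\h\|^2&&\text{if }\|\h\|_0\le s+k,\label{u3}\\
\textstyle\sum_iv_i^2w_i^2&\le(1+o(1))m\|\h\|^2&&\text{if }\|\h\|_0\le2,\ \h_{S^*}=\mathbf0.\label{u4}
\end{align}
Bound \eqref{u1} is (F1) with a union bound over $e^{(1+o(1))D/2}$ submatrices. Splitting a vector into three pieces extends it to $3s$-sparse vectors, with the constant $4D$.

For \eqref{u2} and \eqref{u4}, condition on $\bv$ and apply (F1), with $\mathbf Q=\mathrm{diag}(\sqrt{1+v_i^2})$ and $\mathbf Q=\mathrm{diag}(v_i)$ respectively. For \eqref{u2} use the subspaces $\R^{\Omega\cup S^*}\cap\x^\perp$ with $u=C\sqrt D$, and control the direction $\x$ by $\sum_iv_i^4\le4m$. For \eqref{u4} use pairs of columns with $u=C\sqrt{\log n}$.

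For \eqref{u3}, fix $T$. The vectors $\min\{|v_i|,T\}\ba_i$ are sub-Gaussian, and the least eigenvalue of their covariance tends to one as $T\to\infty$. Since $m/D\to\infty$, Bernstein's inequality and a net show that their empirical covariance converges uniformly on $(s+k)$-sparse directions. By \eqref{u1}, the rows in $F$ contribute at most $2T^2D\|\h\|^2=o(m)\|\h\|^2$. Letting $T\to\infty$ gives \eqref{u3}.

Now let $\z$ be $s$-sparse with $\|\h\|\le K\rho$, and put $F=\{i:|w_i|>1/\log m\}$. By \eqref{u1}, any $\lfloor\log^4m\rfloor$ entries of $\w$ have squared sum at most $2K^2\Lambda$. Therefore
\begin{equation}\label{few}
|F|<\log^4m,\qquad\|\w\|_\infty^2\le2K^2\Lambda,\qquad\max_{i\notin F}\big(|v_iw_i|+w_i^2\big)=o(1).
\end{equation}

\medskip\noindent\textbf{Convergence.}
We have $\nabla f(\z)=\frac2m\sum_i\theta_iw_i\ba_i$, where now
\[
\theta_i=(v_i+w_i)(2v_i+w_i)\ge-v_i^2/4.
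\]
By \eqref{few}, $\theta_i=2v_i^2+o(1)$ outside $F$ and $|\theta_i|\le C\Lambda$ on $F$. Bounds \eqref{u1}--\eqref{u3} give
\[
\h^T\nabla f(\z)\ge\Big(4-\frac{\Lambda D}{2m}-o(1)\Big)\|\h\|^2=\Big(4-\frac4\alpha-o(1)\Big)\|\h\|^2.
\]
For a unit vector $\h'$ supported on $\Omega$, put $\w'=\A\h'$. The Cauchy--Schwarz inequality gives
\[
|\h'^T\nabla f(\z)|\le\frac Cm\Big(\sum_i(1+v_i^2)|w_iw_i'|+\Lambda\|\w_F\|\|\w_F'\|\Big)\le C\|\h\|.
\]
If $\alpha>1$, inserting these bounds in \eqref{step} gives a contraction for every small fixed $\mu$, because $k/s\to0$. This proves (a).

\medskip\noindent\textbf{A local minimizer.}
Let $\alpha<1$. Label the rows so that $|v_1|$ is the largest of the $|v_i|$, and define $\lambda(\z)=-w_1/v_1$. Consider the compact set
\[
\mathcal R=\{\z:\ \|\z_{(S^*)^c}\|_0\le s-k,\ \ \|\z-\x\|\le3\rho,\ \ \lambda(\z)\ge3/2\}.
\]
On $\mathcal R$, \eqref{u1} gives $\|\h\|\ge(1-o(1))\lambda\rho$, so $\lambda$ is bounded. In $f(\z)=\frac1{2m}\sum_iw_i^2(2v_i+w_i)^2$, keep only the rows outside $F$ and row 1, which lies in $F$. By \eqref{u2}, \eqref{u3} and \eqref{few}, uniformly on $\mathcal R$,
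\begin{equation}\label{low}
\frac{f(\z)}{\rho^2}\ge\frac{2\|\h\|^2}{\rho^2}+\frac4\alpha\lambda^2(2-\lambda)^2-o(1)\ge\Psi(\lambda)-o(1),
\end{equation}
where $\Psi(\lambda)=2\lambda^2+\frac4\alpha\lambda^2(2-\lambda)^2$. Since
\[
\Psi'(\lambda)=4\lambda\Big(1+\frac4\alpha(\lambda-1)(\lambda-2)\Big),
\]
the unique minimizer of $\Psi$ on $[3/2,\infty)$ is $\lambda_*=(3+\sqrt{1-\alpha})/2\in(3/2,2)$.

This value is attained asymptotically. Let $\bar\ba$ keep the $s-k$ entries of $\ba_1$ outside $S^*$ that are largest in modulus. For each fixed $\epsilon>0$, w.h.p.\ more than $s$ entries outside $S^*$ have square above $2(1-\epsilon)\log(n/s)$. With \eqref{u1}, this gives $\|\bar\ba\|^2\sim D$. Take $\h=-\lambda_*v_1\bar\ba/\|\bar\ba\|^2$. Then $\|\h\|\sim\lambda_*\rho$ and $\x+\h\in\mathcal R$. Given $\bv$ and $\ba_1$, the $w_i$ with $i\ne1$ are independent $\mathcal N(0,\|\h\|^2)$ variables. Chebyshev's inequality then gives $f(\x+\h)/\rho^2\to\Psi(\lambda_*)$ in probability.

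Let $\z$ minimize $f$ on $\mathcal R$. By \eqref{low}, $\lambda(\z)\to\lambda_*$ and $\|\z-\x\|/\rho\to\lambda_*$. So the last two constraints in $\mathcal R$ hold with a margin. By flatness, the entries of $\z$ on $S^*$ have modulus at least $\beta/\sqrt k-3\rho\gg\rho$. All $s$-sparse vectors close enough to $\z$ therefore lie in $\mathcal R$, and $\z$ is a local minimizer among them.

\medskip\noindent\textbf{The minimizer is a trap.}
Choose $J$ disjoint from $S^*$ with $|J|=s-k$ and $\mathrm{supp}(\z)\subset S^*\cup J$. The gradient of $f$ vanishes on $S^*\cup J$. Let $z_i$ be an entry of least modulus on $J$. If $z_i=0$, then every coordinate can be varied within $\mathcal R$, so $\nabla f(\z)=\mathbf0$ and we are done.

Otherwise take $j\notin S^*\cup J$ and put $\bu=-z_i\e_i\pm z_i\e_j$. We have $|z_i|\le C\rho/\sqrt s$, and w.h.p.\ all entries of $\A$ are $\mathcal O(\sqrt{\log n})$. Hence $\z+\bu\in\mathcal R$.

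At a point $\z'$ of the segment from $\z$ to $\z+\bu$, put $\w'=\A(\z'-\x)$. Then
\[
\bu^T\nabla^2f(\z')\bu=\frac2m\sum_l\big(2v_l^2+6v_lw_l'+3w_l'^2\big)(\ba_l^T\bu)^2.
\]
By \eqref{u2},
\[
\frac1m\sum_lw_l'^2(\ba_l^T\bu)^2\le C\rho^2\log n\,\|\bu\|^2=o(\|\bu\|^2).
\]
With \eqref{u4} and the Cauchy--Schwarz inequality, the second derivative is at most $(4+o(1))\|\bu\|^2$. Since $\|\bu\|^2=2z_i^2$, minimality of $\z$ and the better choice of sign give
\[
0\le-|z_i|\,|\partial_jf(\z)|+(4+o(1))z_i^2.
\]
Thus $\mu\phi^{-2}|\partial_jf(\z)|<|z_i|$ for all $\mu\le0.24$ and all $j\notin S^*\cup J$. The operator $\mathcal T_s$ keeps the support of $\z$, so $\z$ is a trap.\qed

\end{document}
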